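# A Polynomial Price for Nonconvexity in Private Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that privately finding a stationary point is polynomially harder than privately estimating a gradient. For Lipschitz losses in dimension $d\ge(\alpha\beta)^{-2}$ and polynomially related parameters, every $(\varepsilon,\delta)$-differentially private algorithm that finds an $(\alpha,\beta)$-Goldstein stationary point needs $\sqrt d/\varepsilon\alpha^{1/4}\beta^{5/4}$ samples, up to subpolynomial factors. The bound holds for empirical and stochastic objectives. The algorithm may inspect every loss in full and use unlimited time, and only its final output must be private. The bound also covers the component-wise relaxation of Kornowski, Liu and Talwar, through which it transfers to smooth losses. There it gives the lower bound $(\sqrt d/\varepsilon n)^{4/5+o(1)}$ on the gradient norm, so the convex rate $\sqrt d/\varepsilon n$ is unattainable.

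## 1 Introduction

A loss $f(\cdot\,;\xi):\mathbb R^d\to\mathbb R$, a distribution $\mathcal P$ over records and a dataset $\mathcal D=(\xi_1,\dots,\xi_n)$ define the objectives
$$F(x)=\mathbb E_{\xi\sim\mathcal P}f(x;\xi)\quad\text{(stochastic)},\qquad \widehat F^{\mathcal D}(x)=\frac1n\sum_{i=1}^n f(x;\xi_i)\quad\text{(empirical)}.$$
When the loss is only $L$-Lipschitz, the standard goal is an $(\alpha,\beta)$-Goldstein stationary point: one at which some average of gradients taken within distance $\alpha$ has norm at most $\beta$ [Gol77, ZLJSJ20]. We ask how many records this takes under differential privacy (DP).

Zhang, Tran and Cutkosky [ZTC24] gave the first private algorithm for this task. Kornowski, Liu and Talwar [KLT25] improved its sample complexity. They also gave an exponential-time method for a relaxed, *component-wise* notion of stationarity, and left lower bounds open. The smooth case has a similar gap. There the gradient norm $\widetilde O((\sqrt d/\varepsilon n)^{2/3})$ is achievable for empirical objectives [ABG+23], and Lowy, Ullman and Wright [LUW24] improve on it in low dimension.

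To our knowledge, the published lower bounds under approximate DP all come from convex losses. Up to logarithms they give $n\gtrsim L\sqrt d/\varepsilon\beta$ [ABG+23], the cost of estimating a single gradient. In contrast, a descent method with initial suboptimality $\Phi$ may pass through
$$K:=\Phi/\alpha\beta$$
stages, and pays for privacy in each. Since only the final point is released, this extra cost might have been an artifact of iterative methods. Oracle lower bounds such as [CMO23, Kor26] do not decide the matter, because they count queries rather than records.

### 1.1 Our contributions

1. **Nonsmooth losses (Theorem 3.1).** Every private algorithm needs $\frac{L\sqrt d}{\varepsilon\beta}K^{1/4-o(1)}$ records when $d\ge K^2$, even for component-wise stationarity. In particular, a polynomial dependence on $1/\alpha$ multiplies the $\sqrt d$ cost of privacy.
2. **Smooth losses (Theorem 6.1).** The same bound holds for $H$-smooth losses and ordinary stationary points, with $K=\Phi H/L\beta$.

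| Empirical sample complexity | nonsmooth | smooth |
|---|---|---|
| Upper bound | $\frac{d^{3/4}}{\varepsilon\alpha^{1/2}\beta^{3/2}}$ [KLT25], $\ \frac{\sqrt d}{\varepsilon\alpha^{1/2}\beta^{3/2}}$ (Remark 3.2) | $\frac{\sqrt d}{\varepsilon\beta^{3/2}}$ [ABG+23] |
| Lower bound from convex losses | $\frac{\sqrt d}{\varepsilon\beta}$ | $\frac{\sqrt d}{\varepsilon\beta}$ |
| **Lower bound, this work** | $\frac{\sqrt d}{\varepsilon\alpha^{1/4}\beta^{5/4}}$ | $\frac{\sqrt d}{\varepsilon\beta^{5/4}}$ |

*Table 1: Bounds for $L=\Phi=H=1$ and $d\ge K^2$, omitting subpolynomial factors.*

These results do not close the gap completely. They place the optimal exponent of $K$ between $1/4$ and $1/2$.

### 1.2 Our techniques

We hide a unit vector $z$ under noise of norm $\sigma\gg1$ in each record. Estimating it privately in dimension $d$ takes about $\sigma\sqrt d/\varepsilon$ records. We want stationary points to reveal $z$, although the gradient noise of a Lipschitz loss is only of order one.

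**Reading through a noisy key.** Suppose first that $z\in\mathbb R^r$ with $r\ll m\approx d$. Besides its noisy copy $\tilde z$, a record holds $\tilde\mu\approx\nu+W\tilde z/\sigma\in\mathbb R^m$ and a noisy copy $\widetilde W$ of $W$. Here $\nu$ is a hidden mask and the *key* $W$ is a hidden near-isometry. Given any estimate $b$ of $\mu=\mathbb E\tilde\mu$, the record can compute
$$\tilde z+\sigma\widetilde W^\top(b-\tilde\mu),\qquad\text{whose mean is}\qquad z+\sigma W^\top(b-\mu).$$
The noise in $\tilde z$ cancels. The mean is close to $z$ unless the error $b-\mu$ is aligned with the key, and aligning it violates privacy if the key noise has size $\sigma^2$. When $m/r$ slightly exceeds $\sigma^4$, the new estimator is less noisy than $\tilde z$. Repeating the step with a fresh key for each history of estimates brings the noise down to order one. Filling $m$ coordinates takes about $\sigma^4$ such readings, which explains the exponent $1/4$.

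**Turning the readings into a loss.** One coordinate is a clock that repeats the readings periodically. It is pushed forward as long as the stored estimate of $z$ is wrong. Stored vectors lie on tightly wound surfaces, so that sensitive functions of them become Lipschitz. Storing them at several scales keeps the Lipschitz constant subpolynomial.

Several ingredients have precedents. The privacy argument is fingerprinting [BUV14, DSSUV15] in its score form [CWZ23]. Repeated noise cancellation resembles feedback coding [SK66]. Periodic hard instances for unconstrained stationarity appear in [HZ23], and multiscale storage is in the spirit of Bourgain's embedding of trees [Bou86]. The transfer to smooth losses uses the smoothing argument of [KLT25].

## 2 Preliminaries

**Notation.** Vector norms are Euclidean unless marked. We write $\mathbb B_R$ for the centered ball of radius $R$ and $\Pi_R$ for the projection onto it. Constants in $O(\cdot)$ are absolute, and those in $O_p(\cdot)$ may depend on $p$.

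**Nonsmooth optimization.** Let $\partial h$ be the Clarke subdifferential and $\partial_\alpha h(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\alpha}\partial h(y)$. A point $x$ is $(\alpha,\beta)$-Goldstein stationary if $\partial_\alpha F(x)$ meets $\mathbb B_\beta$.

**Definition 2.1** (after [KLT25]). A point $x$ is $(\alpha,\beta)$-*component-wise stationary* if $\|\mathbb E_\xi\, g(\xi)\|\le\beta$ for some measurable selection $g(\xi)\in\partial_\alpha f(x;\xi)$. For empirical objectives the expectation is over the dataset.

Our instances involve finitely many distinct loss functions. By the sum rule, their Goldstein stationary points are component-wise stationary.

**Differential privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal A(\mathcal D')\in E]+\delta$ for all events $E$ and all datasets that differ in one record.

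**External results.** Apart from Gaussian concentration and Kirszbraun's extension theorem, the lower bounds use two facts.

**Fact 2.2** (Random features [RR07, Claim 1]). For $R\ge2$ and $\zeta\in(0,1)$ there is a continuous map $\phi$ from $\mathbb R^m$ to the unit sphere of dimension $O(m\zeta^{-2}\log(mR/\zeta))$ such that $|\langle\phi(a),\phi(b)\rangle-e^{-\|a-b\|^2/2}|\le\zeta$ for all $a,b\in\mathbb B_R$.

**Fact 2.3** (Lasry–Lions smoothing [LL86], [KLT25, Appendix B]). For every $L$-Lipschitz $h$ and $\alpha>0$ there is an $L$-Lipschitz, $O(L/\alpha)$-smooth $h^\sharp$ with $|h^\sharp-h|\le L\alpha$ and $\nabla h^\sharp(x)\in\partial_\alpha h(x)$ everywhere.

## 3 Lower bound for nonsmooth losses

**Theorem 3.1.** For every $\gamma\in(0,1/4)$ there is $C_\gamma$ with the following property. Let $d\ge3$, $L,\Phi,\alpha,\beta>0$, $\varepsilon\in(0,1]$ and $\delta\le\varepsilon/d$. Suppose that
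$$\kappa:=\min\Big\{\frac{\Phi}{\alpha\beta},\ \sqrt d,\ \Big(\frac L\beta\Big)^{1/\gamma}\Big\}\ge(\log d)^{C_\gamma}\qquad\text{and}\qquad n\le\frac{L\sqrt d}{\varepsilon\beta}\,\kappa^{1/4-\gamma}.$$
In each of the empirical and stochastic settings there is an $L$-Lipschitz loss on $\mathbb R^d$ on which every $(\varepsilon,\delta)$-DP algorithm with $n$ records fails. Namely, for some dataset (respectively, distribution) whose objective has suboptimality at most $\Phi$ at the origin, the output is $(\alpha,\beta)$-component-wise stationary with probability at most $1/10$.

**Remark 3.2.** The factor $L\sqrt d/\varepsilon\beta$ is of the right order. For $K\ge1$, the online-to-nonconvex method [CMO23] needs $T=O(KL^2/\beta^2)$ unbiased gradients of second moment $O(L^2)$. Give it full-batch gradients at slightly perturbed points, plus $\mathcal N(0,L^2I/d)$ noise. By Gaussian composition it is private once $n\gtrsim\sqrt{Td\log(1/\delta)}/\varepsilon$. So the empirical sample complexity is $\widetilde O(\frac{L\sqrt d}{\varepsilon\beta}K^{1/2})$.

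The construction is parametrized by integers $p$, $B\ge2$ and $r$. Throughout, we write
$$J=4p+4,\quad N=B^J,\quad m=Nr,\quad \tau=\log m,\quad \sigma_l=B^{p-l},\quad\sigma=\sigma_0,$$
and assume that
$$p\ge p_0,\qquad r\ge N,\qquad B\ge\tau^{C_p},\tag{1}$$
where $p_0$ is a large absolute constant and $C_p$ is large in terms of $p$. Thus $\tau$ exceeds any constant depending on $p$, and $\tau^{O_p(1)}\le B^{1/4}$. Note that $\sqrt N=\sigma^2B^2$. A quantity is *negligible* if it is $e^{-\Omega(\tau^2)}$. It remains so after multiplication by $m^{O_p(1)}$.

**Proposition 3.3** (Normalized instance). Assume (1), and let $\Lambda=B^c$ for a large absolute constant $c$. There are a $\Lambda$-Lipschitz loss in dimension at most $\Lambda m$, with $f(0;\xi)-\inf f(\cdot\,;\xi)\le\Lambda N$ for every $\xi$, and a random distribution $\mathcal P_\omega$, such that the following holds. Suppose
$$\varepsilon\le1,\qquad\delta\le\varepsilon/m,\qquad n\le n_0:=\sigma\sqrt m/\varepsilon B^2,\tag{2}$$
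and run an $(\varepsilon,\delta)$-DP algorithm on $\mathcal D\sim\mathcal P_\omega^n$. With probability at least $0.95$, its output is $(1/\Lambda,1/\Lambda)$-component-wise stationary for neither $F$ nor (when $n\ge1$) $\widehat F^{\mathcal D}$.

Sections 4 and 5 establish the proposition. The theorem follows by scaling and padding.

*Proof of Theorem 3.1.* Take $p=\max\{p_0,\lceil(c+2)/\gamma\rceil\}$, $B=\lfloor\kappa^{1/(J+3c)}\rfloor$ and $r=\lfloor d/\Lambda N\rfloor$. Then $\Lambda^3N\le\kappa\le\sqrt d$. Hence (1) holds for large $C_\gamma$, and $\Lambda m\le d\le2\Lambda m$. The losses will ignore any spare coordinates.

Replace each loss by the $L$-Lipschitz function $L\alpha f(x/\alpha\Lambda;\xi)$. Mix these with the zero loss, giving them total weight $\rho=\Lambda^2\beta/L$. This weight is at most one, since $\Lambda^2\le\kappa^\gamma\le L/\beta$. In the stochastic setting, each record is nonzero with probability $\rho$. In the empirical setting, use $\lceil\rho n\rceil$ nonzero records and scale their losses by $\rho n/\lceil\rho n\rceil$.

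The initial suboptimality is at most $\rho L\alpha\Lambda N=\Lambda^3N\alpha\beta\le\Phi$. An $(\alpha,\beta)$-component-wise stationary point rescales to a $(1/\Lambda,1/\Lambda)$-component-wise stationary point of the normalized instance. Finally, $\kappa\le B^{J+3c+1}$, so
$$\rho n\le 2\Lambda^{5/2}B^{p-4\gamma p+c+2}\sqrt m/\varepsilon\le n_0/20.$$
Thus there are at most $n_0$ nonzero records, surely in the empirical setting and with probability at least $0.95$ in the stochastic one. Condition on their positions and apply Proposition 3.3. Averaging then gives a fixed hard dataset or distribution. ∎

## 4 The data distribution

The hidden parameter $\omega$ consists of $N$ independent *blocks*. We describe one block and suppress its index. Proofs of the lemmas are in Section 7.

**Transcripts.** Let $\varrho=m^{-14p-20}$ and $\mathcal Y=\varrho^{p+2}\mathbb Z^m\cap[-4\tau,4\tau]^m$. A *transcript* of length $l\le p$ is an element $y\in\mathcal Y^l$. Let $C(y)$ be the set of transcripts of the same length within $\ell_\infty$-distance $\varrho^{l+1}$ of $y$. For an array $(A_y)$, define the moving average
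$$A[y]=|C(y)|^{-1/2}\sum_{y'\in C(y)}A_{y'}.$$
If the $A_y$ are i.i.d. centered Gaussians, then $A[y]$ has the same law as $A_y$.

**Parameters.** A block consists of $z\sim\mathcal N(0,I_r/r)$ and, for each transcript $y$ of length less than $p$, a mask $\nu_y\in\mathbb R^m$ and a key $W_y\in\mathbb R^{m\times r}$ with $\mathcal N(0,1/m)$ entries. All are independent. Set $Q(\emptyset)=z$. For $y\in\mathcal Y^l$ with $l<p$, and $b\in\mathcal Y$, set
$$\mu(y)=\nu[y]+W[y]Q(y)/\sigma_l,\qquad Q(y,b)=Q(y)+\sigma_lW[y]^\top(b-\mu(y)).\tag{3}$$

**Records.** Draw fresh noise $g_0,g_y,G_y$, distributed like $z,\nu_y,W_y$ respectively. Set $\widetilde Q(\emptyset)=\tilde z=z+\sigma g_0$ and, recursively for $y\in\mathcal Y^l$,
$$\begin{aligned}P(y)&=\Pi_{2\tau}(\widetilde Q(y)/\sigma_l),&\tilde\mu_y&=\nu_y+W_yP(y)+g_y,\\ \widetilde W_y&=W_y+\sigma^2G_y,&\widetilde Q(y,b)&=\widetilde Q(y)+\sigma_l\widetilde W[y]^\top(b-\tilde\mu[y]).\end{aligned}\tag{4}$$
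An *observation* lists $\tilde z,(\tilde\mu_y),(\widetilde W_y)$ for all blocks. Note that $\widetilde Q$ and $P$ are functions of the observation alone. A record $\xi\sim\mathcal P_\omega$ is a pair of observations that are independent given $\omega$.

Call $\omega$ *typical below $l$* if, in all blocks and for all $y$ of length less than $l$,
$$\big|\|z\|-1\big|\le1/\sigma,\qquad\|\nu[y]\|,\ \|W[y]\|_{\rm op}\le\tau,\qquad\|I-W[y]^\top W[y]\|_F\le\tau^2\sqrt{r/N}.$$
*Typical* means typical below $p$. Call an observation *regular* if the following hold in all blocks and for all $y,y'$ of a common length $l$, whenever the quantities are defined.

- **(R1)** $\|\tilde z\|\le m$. If $y'\in C(y)$, then $\|\widetilde Q(y)-\widetilde Q(y')\|\le m^{-5}$. If $\|y-y'\|_\infty\le\varrho^{l+2}$, then $\|\tilde\mu[y]-\tilde\mu[y']\|\le m^{-5}$.
- **(R2)** The remainder $R(y):=\tilde\mu[y]-\nu[y]-W[y]P(y)-g[y]$ has norm at most $m^{-5}$.

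**Lemma 4.1** (Regularity). Except with negligible probability, $\omega$ is typical and an observation is regular.

A transcript $y=(y_1,\dots,y_l)$ with all $\|y_j\|\le4\tau$ is *honest* if its errors $e_j=y_{j+1}-\mu(y_{\le j})$ are not aligned with the keys, in the sense that
$$\sigma_j\|W[y_{\le j}]^\top e_j\|\le\tau^{4j+3}(\|e_j\|+1/m)\qquad(0\le j<l).\tag{5}$$
By (3), the left side equals $\|Q(y_{\le j+1})-Q(y_{\le j})\|$.

**Lemma 4.2** (Accuracy). Fix $\omega$ typical below $l$, an honest $y\in\mathcal Y^l$ and a unit vector $v$. Then $\|Q(y)\|\le\tau^{4l+1}$. Outside an event of negligible probability given $\omega$, a regular observation satisfies
$$\|\widetilde Q(y)-Q(y)\|\le\tau\sigma_l,\qquad|\langle v,\widetilde Q(y)-Q(y)\rangle|\le1/2\sigma.$$
If $l<p$ and $\omega$ is typical below $l+1$, then $\|\mu(y)\|\le2\tau$. In the same sense as above, $\tilde\mu[y]-\mu(y)$ then has norm at most $\tau^3$, and inner product at most $1/2\sigma$ in absolute value with a fixed unit vector.

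Let $\mathbf z\in\mathbb R^m$ be the concatenation of the $N$ vectors $z$, divided by $\sqrt N$.

**Lemma 4.3** (Privacy). Assume (2), and run an $(\varepsilon,\delta)$-DP algorithm on $\mathcal P_\omega^n$.

(a) If it outputs $\hat z\in\mathbb B_1$, then $\Pr[\langle\hat z,\mathbf z\rangle\ge1/2]\le36/B^2$.

(b) If it outputs a block and a transcript $y\in\mathcal Y^p$ with all $\|y_j\|\le4\tau$, then the probability that $\omega$ is typical and $y$ is not honest for that block is at most $4p/\tau^2$.

## 5 The loss function

We now build a loss whose stationary points exhibit one of the two unlikely events of Lemma 4.3. Let $\eta=B^{-3}$, and let $T=O_p(\tau)$ be the least integer with $2^{-T}\le\varrho^{p+2}$. We need two geometric tools.

**Lemma 5.1** (Repair). Let $U$ be a bounded subset of a Euclidean space. Suppose $q:U\to\mathbb B_R$ satisfies $\|q(u)-q(u')\|\le\zeta\le R$ whenever $\|u-u'\|\le h$. Then there is a globally defined $(2R/h)$-Lipschitz map $q^\circ$ into $\mathbb B_R$ with $\|q^\circ-q\|\le2\zeta$ on $U$. It depends only on the values of $q$ on a fixed finite set.

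**Lemma 5.2** (Winding). For some $m'\le mB^{O(1)}$ there are $O(\eta^{-2})$-Lipschitz maps $\phi_0:\mathbb R^m\to\mathbb R^{m'}$ and $\phi_1:\mathbb R^{m'}\to\mathbb R^{m'}$ with values in $\mathbb B_1$, a $20$-Lipschitz *gate* $\chi:\mathbb R^{m'}\to[0,1]$, and a measurable *decoder* $\operatorname{dec}:\mathbb R^{m'}\to\mathbb B_{4\tau}\subset\mathbb R^m$, with the following properties.

(a) If $\|b\|\le3\tau$, $\|u_0-\phi_0(b)\|\le\eta$ and $\|u_j-\phi_1(u_{j-1})\|\le\eta$ for $1\le j\le T$, then $\chi(u_T)=1$ and $\|\operatorname{dec}(u_T)-b\|=O(\eta)$.

(b) If $\chi(u),\chi(u')>0$ and $\|u-u'\|\le\eta^2$, then $\|\operatorname{dec}(u)-\operatorname{dec}(u')\|\le2^{-T}$.

**The tree.** Place the blocks at the leaves of a complete $B$-ary tree of height $J$. Identify $\mathbb R^m$ with $(\mathbb R^r)^N$, each block having its own factor. For a leaf $k$, let $z_k$ be its vector $z$. For an internal node, let $z_k=B^{-1/2}\sum_{k'}z_{k'}$, summing over its children. The root thus has the vector $\mathbf z$. Define $\tilde z_k$ in the same way.

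Let $\operatorname{dec}_k(u)$ be the projection of $\operatorname{dec}(u)$ onto the unit ball of the coordinates below $k$. The *error* of $u$ at $k$ is
$$E_k(u)=1-\chi(u)\langle\operatorname{dec}_k(u),z_k\rangle.$$
For typical $\omega$ it lies in $[-1/\sigma,3]$.

**Registers and jobs.** A point $x$ consists of a clock $t\in\mathbb R$ and one vector $x_u$ for each *register* $u$. A register has a scale $s_u$, and we also write $u$ for its content $x_u/s_u$. There are two kinds of *jobs*.

- A *write* $u\leftarrow q$, where the query $q$ is a function of other registers, has residual $D=\|u-q\|^2$.
- The *check* of a node $k$ with output register $o_k$ has residual $D=\max\{0,E_k(o_k)\}$.

To *load* $q$ into a register $w$ means to perform the writes $b\leftarrow q$, $u_0\leftarrow\phi_0(b)$, and $u_j\leftarrow\phi_1(u_{j-1})$ for $j=1,\dots,T$. Here $u_T=w$, and the other registers are reserved for this load.

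A leaf $k$ has transcript registers $w_1,\dots,w_p$. Let $y_j\in\mathcal Y$ be $\operatorname{dec}(w_j)$ rounded coordinatewise toward zero. Let $\chi_l=\min_{j\le l}\chi(w_j)$, with $\chi_0=1$. For $l=0,\dots,p-1$, the leaf loads $\chi_l\,\mu(y_{\le l})$ into $w_{l+1}$. It then loads $\chi_pQ(y)$ into $o_k$ and performs its check.

An internal node $k$ loads $B^{-1/2}\sum_{k'}\chi(o_{k'})\operatorname{dec}^\circ_{k'}(o_{k'})$ into $o_k$ and performs its check. Here $\operatorname{dec}^\circ_{k'}$ is the repair of $\operatorname{dec}_{k'}$ on $\{\chi>0\}$, with $h=\eta^2$ and $\zeta=2^{-T}$.

Jobs and registers of a node of height $h$ have scale $B^h$. Nodes of equal height share their registers, except that there is one output register for each of the $B$ positions among siblings.

**The schedule.** A *pass* performs the jobs of all nodes in post-order. Passes are repeated along the whole clock axis, with the root alternating between two output registers. Job $i$, of scale $s_i$, occupies a window $[t_i,t_i+3s_i]$, and consecutive windows are adjacent.

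The weight $a_i(t)$ of job $i$ is zero until time $t_i+s_i$. It *rises* as $((t-t_i-s_i)/s_i)^2$ on the middle third of the window. It then *fades* linearly to zero at an expiry time, and stays zero. The expiry time is the end of the check window of

- the same node, for a write;
- the parent, for a non-root check;
- the root in the next pass, for a root check.

A node has $O_p(\tau)$ jobs, so a subtree of height $h$ takes time at most $\tau^2B^h$. The following properties are immediate from the schedule.

- **(S1)** While a job fades, $-1\le s_ia_i'\le-\lambda$, where $\lambda:=1/\tau^2B$.
- **(S2)** During the window of a write, every other job involving the written register has weight zero.
- **(S3)** Each interval of length at most one lies in the fading period of a root check. The whole window of a root check lies in the fading period of the previous one.
- **(S4)** There are at most $B^2$ registers, and at most $B^2$ jobs have positive weight at any time.

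**The loss of a record.** An observation estimates $\mu(y_{\le l})$, $Q(y)$ and $\langle\operatorname{dec}_k(o_k),z_k\rangle$ by $\tilde\mu[y_{\le l}]$, $\widetilde Q(y)$ and $\langle\operatorname{dec}_k(o_k),\tilde z_k\rangle$. Project each estimate onto $\mathbb B_B$ and round it to a fixed finite $m^{-5}$-net of that ball.

Under (R1), Lemma 5.2(b) lets us repair each estimate on the set where its gates are positive, with $h=\eta^2$ and $\zeta=3m^{-5}$. Do so, and multiply by the gate as in the definition of the job. If (R1) fails, use zero instead. Queries that do not involve $\omega$ serve as their own estimates. All estimates are now $B^{O(1)}$-Lipschitz in the register contents, and only finitely many functions can arise.

For a check, let $\widetilde D$ be the resulting estimate of $E_k$ from the first observation. For a write, let $\tilde q,\tilde q'$ be the estimates from the two observations, and let $\widetilde D$ be $\langle u-\tilde q,u-\tilde q'\rangle$ clipped to $[-B^3,B^3]$. This is constant for $\|u\|\ge2B^{3/2}$, so it is also $B^{O(1)}$-Lipschitz.

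Set $\theta_i=1$ for a write, and $\theta_i=\vartheta_h:=B^{-8}(2\tau^2)^{-h}$ for a check at height $h$. The loss is
$$f(x;\xi)=\sum_i\theta_is_ia_i(t)\widetilde D_i(x)+2\Lambda_0\sum_u(\|x_u\|-3Bs_u)_+.\tag{6}$$
Job $i$ involves only registers of scale at least $s_i/B$. By (S4), the first sum is therefore Lipschitz with a constant $\Lambda_0=B^{O(1)}\ge1$, and this defines $\Lambda_0$. It is also bounded in absolute value by $NB^{O(1)}$.

Let $k(x)$ be the last leaf whose first window opens no later than $t-1/2$. Call $x$ *unsolved* if both root registers have error at least $1/2$ and the transcript $y$ stored in $x$ is honest for block $k(x)$.

**Lemma 5.3** (Descent). There is $\alpha_0=B^{-O(1)}$ such that for every typical $\omega$ and unsolved $x$, some unit vector $v=v(x,\omega)$ has the following property. Outside an event of negligible probability given $\omega$, a record with regular observations satisfies
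$$\langle g,v\rangle\le-B^{-25}\qquad\text{for all }g\in\partial_{\alpha_0}f(x;\xi).\tag{7}$$

*Proof of Proposition 3.3.* The bounds on the dimension, Lipschitz constant and suboptimality follow from (6) and (S4). Let $x$ be the output, and let $\mathcal E$ be the event that $\omega$ is typical and $x$ is unsolved. The block $k(x)$, the transcript and the two gated, decoded root registers are post-processings of $x$. So Lemmas 4.1 and 4.3 give $\Pr[\mathcal E]\ge0.99$.

By Lemma 4.1 and Markov's inequality, irregularity has negligible conditional probability for all but a negligible fraction of $\omega$. For such $\omega$, on $\mathcal E$, all but a negligible fraction of $\mathcal P_\omega$ satisfies (7).

For the empirical objective, replace $\xi_i$ in the input by a fresh record. The output is then independent of $\xi_i$ given $\omega$. So the event that $\mathcal E$ holds and $\xi_i$ violates (7) has negligible probability. By privacy, applied conditionally on $\omega$ and the records, its probability in the original experiment is at most $2/m$. Hence, except with probability $0.01$, at most a $200/m$ fraction of the dataset violates (7) on $\mathcal E$.

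The losses are $B^{O(1)}$-Lipschitz and $m\ge B^{8p}$. In both settings, every selection therefore satisfies $\langle\mathbb E\,g(\xi),v\rangle\le-B^{-25}/2$. Taking $c$ large enough finishes the proof. ∎

## 6 Lower bound for smooth losses

Because Theorem 3.1 covers component-wise stationarity, it survives smoothing each loss separately.

**Theorem 6.1.** Theorem 3.1 holds for losses that are both $L$-Lipschitz and $H$-smooth, with $\Phi/\alpha\beta$ replaced by $\Phi H/L\beta$, and with success meaning that the gradient of the objective has norm at most $\beta$.

*Proof.* Take $\alpha=CL/H$ for a large absolute constant $C$. Use the instances from the proof of Theorem 3.1 with $\Phi/2$ and $\gamma/2$, the latter absorbing constant factors. Apply Fact 2.3 to each nonzero loss.

The new losses are $H$-smooth. The suboptimality grows by at most $2\rho L\alpha=2\Lambda^2\alpha\beta\le\Phi/2$. The gradient of each new loss lies in the Goldstein $\alpha$-subdifferential of the old one. So a $\beta$-stationary point of the new objective is $(\alpha,\beta)$-component-wise stationary for the old one. ∎

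For $L=\Phi=H=1$ and $d^{-1/2}\le\beta\le(\log d)^{-C_\gamma}$, this gives $n>\sqrt d\,\beta^{-5/4+\gamma}/\varepsilon$. That is the exponent $4/5$ stated in the abstract.

## 7 Proofs

### 7.1 Proofs from Section 4

*Proof of Lemma 4.1.* There are $\exp(O_p(m\tau))$ choices of a block and a pair of transcripts. We may therefore take union bounds over events of probability $\exp(-\Omega(m\tau^2))$.

Gaussian concentration gives the bounds on $\|\nu[y]\|$ and $\|W[y]\|_{\rm op}$. It also shows that their maxima over all blocks and transcripts have second moment at most $\tau^2$. The bounds on $\|z\|$ and $\|\tilde z\|$ need only a union over the $N$ blocks, together with $\sqrt r/\sigma\ge\tau$.

Let $s$ be the vector of singular values of $W=W[y]$. The function $\|s-\mathbf 1\|$ is $1$-Lipschitz in $W$ for the Frobenius norm, and
$$\mathbb E\|s-\mathbf 1\|^2\le\mathbb E\|I-W^\top W\|_F^2=r(r+1)/m.$$
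So uniformly $\|I-W^\top W\|_F\le(1+\tau)(\sqrt{2r/N}+\tau/2)\le\tau^2\sqrt{r/N}$. This proves typicality.

For regularity, suppose $\|y-y'\|_\infty\le\varrho^{l+2}$. The normalized indicators of $C(y)$ and $C(y')$ are tensor products of $ml$ normalized indicators of intervals. Corresponding factors have inner product at least $1-\varrho$. So the two indicators are at squared distance at most $2mp\varrho$. Uniformly over $A\in\{\nu,W,g,G\}$ and such pairs, we obtain
$$\|A[y]\|_F\le m,\qquad\|A[y]-A[y']\|_F\le m^2\sqrt\varrho.$$

Let $\Gamma_l$ be the maximum of $\|\widetilde Q(y)-\widetilde Q(y')\|$ over $y\in\mathcal Y^l$ and $y'\in C(y)$, so that $\Gamma_0=0$. We have
$$R(y)=|C(y)|^{-1/2}\sum_{y'\in C(y)}W_{y'}(P(y')-P(y)).$$
These keys are independent of the vectors $P$ at length $l$. Hence, uniformly, $\|R(y)\|\le m\min\{\Gamma_l,4\tau\}$.

It follows that $\|\tilde\mu[y]\|\le m^2$, and that $\|\tilde\mu[y]-\tilde\mu[y']\|\le m^3(\Gamma_l+\sqrt\varrho)$ when $\|y-y'\|_\infty\le\varrho^{l+2}$. Substituting in (4) and using $\sigma^4\le\sqrt m$ gives $\Gamma_{l+1}\le m^6(\Gamma_l+\sqrt\varrho)$. Thus $\Gamma_l\le m^{7l}\sqrt\varrho\le m^{-10}$, which implies (R1) and (R2). ∎

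*Proof of Lemma 4.2.* The deterministic bounds follow by induction along $y$. If $\|Q\|\le\tau^{4l+1}\le B\le\sigma_l$, then $\|\mu\|\le2\tau$ and $\|e_l\|\le6\tau$. By (5), the next value of $Q$ has norm at most $\tau^{4l+1}+7\tau^{4l+4}\le\tau^{4l+5}$.

A centered Gaussian vector $X$ satisfies $\|X\|\le\tau(\mathbb E\|X\|^2)^{1/2}$ except with negligible probability. Write $\Delta_l=\widetilde Q(y_{\le l})-Q(y_{\le l})$. We show by induction that for each fixed matrix $M$, outside a negligible event, a regular observation satisfies
$$\|\Delta_l\|\le\tau\sigma_l,\qquad\|M\Delta_l\|\le\tau^{3l+1}\sigma\|M\|_F/\sqrt r.\tag{8}$$
The case $\Delta_0=\sigma g_0$ is clear.

For the inductive step, omit the argument $y_{\le l}$, so that $W,g,G,\tilde\mu$ denote moving averages. Since $\|\widetilde Q\|/\sigma_l\le1+\tau$, the projection in (4) is inactive. Therefore
$$\tilde\mu-\mu=W\Delta_l/\sigma_l+g+R.\tag{9}$$
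This vector has norm at most $\tau^3$, so $\|y_{l+1}-\tilde\mu\|\le2\tau^3$. Subtracting (3) from (4) gives
$$\Delta_{l+1}=(I-W^\top W)\Delta_l+U,\qquad U=-\sigma_lW^\top(g+R)+\sigma_l\sigma^2G^\top(y_{l+1}-\tilde\mu).$$
The matrix $G$ is independent of $\tilde\mu$, and $\sqrt m=\sigma^2B^2\sqrt r$. So, outside a negligible event,
$$\|MU\|\le3\tau^4\sigma_l\sigma^2\|M\|_F/\sqrt m\le\sigma_{l+1}\|M\|_F/\sqrt r.$$

Apply the inductive hypothesis to $M(I-W^\top W)$, whose Frobenius norm is at most $(1+\tau^2)\|M\|_F$. This gives the second part of (8) at $l+1$. Taking $M=I$ and using typicality gives the first part:
$$\|\Delta_{l+1}\|\le\tau^{3l+3}\sigma/\sqrt N+\sigma_{l+1}\le2\sigma_{l+1}.$$
Finally, $\sigma/\sqrt r\le1/\sigma B^2$. The directional bounds follow from (8) with $M=v^\top$, and from (9) and (8) with $M=v^\top W$. ∎

*Proof of Lemma 4.3.* **A fingerprinting inequality.** Let $\varphi$ be the density of $\omega$, and let $S_i$ be the gradient in $\omega$ of the log-likelihood of $\xi_i$. By (4), an observation is a sequence of conditionally Gaussian vectors whose conditional means are linear in $\omega$. Hence $\mathbb E[S_i\mid\omega]=0$, and the posterior of $\omega$ is Gaussian.

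Let $x$ be the output and $V_x(\omega)$ a vector field. The fields below have polynomial growth, as do their derivatives in the coordinates that they move. Integration by parts under the posterior gives
$$\mathbb E\big[-\langle\nabla\log\varphi,V_x\rangle-\operatorname{div}V_x\big]=\sum_i\mathbb E\langle V_x,S_i\rangle.$$

Let $x'$ be the output when $\xi_i$ is replaced by a fresh record. Put $Z'=\langle V_{x'},S_i\rangle$ and $Z^*=\sup_x|\langle V_x,S_i\rangle|$. Then $\mathbb EZ'=0$, and $(x',\omega)$ has the same law as $(x,\omega)$. Condition on $\omega$ and all records, and apply privacy to the positive and negative parts of $\langle V_x,S_i\rangle$. Since $e^\varepsilon-1\le2\varepsilon$, this yields
$$\mathbb E\big[-\langle\nabla\log\varphi,V_x\rangle-\operatorname{div}V_x\big]\le2n\big(\varepsilon\,\mathbb E|Z'|+\delta\,\mathbb EZ^*\big).\tag{10}$$

**Part (a).** Let $V$ move $\mathbf z$ by $\langle\hat z,\mathbf z\rangle\hat z$ and fix the other parameters. The left side of (10) is at least $m\,\mathbb E\langle\hat z,\mathbf z\rangle^2-1$.

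Only the likelihood factors for $\tilde z$ depend on $\mathbf z$. The score of a record in $\mathbf z$ is thus $m(\mathbf g+\mathbf g')/\sigma$, with independent $\mathbf g,\mathbf g'\sim\mathcal N(0,I/m)$. So $\mathbb E|Z'|\le2\sqrt m/\sigma$ and $\mathbb EZ^*\le2m/\sigma$. By (2), $\mathbb E\langle\hat z,\mathbf z\rangle^2\le9/B^2$. Markov's inequality proves (a).

**Part (b).** Fix $l<p$. Write $y$ for the length-$l$ prefix of the output and $b$ for its next entry. In the output block, abbreviate $W=W[y]$, $\nu=\nu[y]$, $Q=Q(y)$ and $e=b-\mu(y)$. Let $\iota$ be the indicator that $\omega$ is typical below $l$ and $y$ is honest. For a fixed output, neither $\iota$ nor $Q$ depends on the parameters of length $l$. Put
$$a=e/\sqrt{\|e\|^2+m^{-2}},\qquad\zeta=\iota\,W^\top a,\qquad X^2=\sigma_l^2\,\mathbb E\|\zeta\|^2.$$

For each $y'\in C(y)$, let $V$ move $W_{y'}$ by $|C(y)|^{-1/2}a\zeta^\top$ and $\nu_{y'}$ by $-|C(y)|^{-1/2}a\langle\zeta,Q\rangle/\sigma_l$. This moves $W$ by $\iota aa^\top W$ and leaves $\mu(y)$, and hence $a$, unchanged. Divergence is invariant under the linear change of coordinates $(\nu,W)\mapsto(\mu(y),W)$. Therefore
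$$\operatorname{div}V=\iota r\|a\|^2\le r,\qquad-\langle\nabla\log\varphi,V\rangle=m\big(\|\zeta\|^2-\langle\nu,a\rangle\langle\zeta,Q\rangle/\sigma_l\big).$$
When $\iota=1$ we have $\|Q\|\le\tau^{4l+1}$. Also $\mathbb E\|\nu\|^2\le\tau^2$, by the bound on maxima in the proof of Lemma 4.1. By Cauchy–Schwarz, the left side of (10) is at least $(m/\sigma_l^2)(X^2-\tau^{4l+2}X)-r$.

Given the earlier parts of an observation, its parts of length greater than $l$ do not depend on the moved parameters. So the score of one observation along $V$ is
$$\frac m{\sqrt{|C(y)|}}\sum_{y'\in C(y)}\Big(\frac{a^\top G_{y'}\zeta}{\sigma^2}+\langle g_{y'},a\rangle\,\langle\zeta,P(y')-Q/\sigma_l\rangle\Big).$$
Fix the output, and condition on $\omega$ and the parts of the observation of length less than $l$. The score is then a centered Gaussian with standard deviation at most
$$\sqrt m\Big(\|\zeta\|/\sigma^2+\max_{y'\in C(y)}|\langle\zeta,P(y')-Q/\sigma_l\rangle|\Big).$$

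The maximum is always at most $3\tau\|\zeta\|$. There are $\exp(O_p(m\tau))$ possible outputs, so $\mathbb EZ^*\le m\tau^3$.

In $Z'$, the output is independent of the observation given $\omega$. By Lemmas 4.1 and 4.2 and (R1), the maximum is then at most $\|\zeta\|/\sigma\sigma_l$, outside a negligible event. Adding the two observations gives $\mathbb E|Z'|\le4\sqrt m\,X/\sigma\sigma_l^2$, up to a negligible term.

Substitute these bounds in (10), multiply by $\sigma_l^2/m$ and use (2). Up to a negligible term,
$$X^2\le\Big(\tau^{4l+2}+\frac8{B^2}\Big)X+\frac{\sigma^2}N+\frac{2\sigma^3\tau^3}{B^2\sqrt m}.$$
Thus $X\le2\tau^{4l+2}$. If $\omega$ is typical and (5) first fails at $j=l$, then $\sigma_l\|\zeta\|>\tau^{4l+3}$. This has probability at most $4/\tau^2$. Summing over $l$ proves (b). ∎

### 7.2 Proofs from Section 5

*Proof of Lemma 5.1.* Take a maximal $(h\zeta/2R)$-separated subset of $U$. On it, $q$ is $(2R/h)$-Lipschitz, as one sees by treating distances below and above $h$ separately. Extend by Kirszbraun's theorem and project onto $\mathbb B_R$. Between any $u\in U$ and its nearest net point, both $q$ and $q^\circ$ change by at most $\zeta$. ∎

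*Proof of Lemma 5.2.* Apply Fact 2.2 with $R=4\tau2^T$ and $\zeta=\eta^4$. Let $a,b\in\mathbb B_R$ and $s=\|a-b\|$. Expanding squared norms gives
$$\|\phi(a)-\phi(b)\|\le s+2\eta^2,\qquad\Big\|\frac{\phi(a)+\phi(b)}2-\phi\Big(\frac{a+b}2\Big)\Big\|\le\frac{s^2}4+2\eta^2,\tag{11}$$
where the second bound uses $6+2e^{-s^2/2}-8e^{-s^2/8}\le s^4/4$. If $\|\phi(a)-\phi(b)\|\le1/2$, then $s\le1$, and so
$$s^2/2\le\|\phi(a)-\phi(b)\|^2+2\eta^4.\tag{12}$$

Let $\ell(u)$ be the distance from $u$ to $\phi(\mathbb B_R)$. Let $\pi(u)\in\mathbb B_R$ be the lexicographically least parameter attaining it. Set $\chi=\min\{1,(2-20\ell)_+\}$ and $\operatorname{dec}=2^{-T}\pi$.

We claim that if $\chi(u),\chi(u')>0$ and $\|u-u'\|\le\eta^2$, then $\|\pi(u)-\pi(u')\|=O(\eta)$. Write $a=\pi(u)$, $b=\pi(u')$ and $\ell=\ell(u)<1/10$. Both $\phi(a)$ and $\phi(b)$ are within $\ell+2\eta^2$ of $u$. Let $\bar u$ be their midpoint. By (11), $\|u-\bar u\|\ge\ell-s^2/4-2\eta^2$. Together with the parallelogram law and (12), this gives
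$$\ell^2-2\ell(s^2/4+2\eta^2)\le\|u-\bar u\|^2\le\ell^2-s^2/8+O(\eta^2).$$
Since $\ell/2<1/20<1/8$, we get $s=O(\eta)$. This proves the claim, and with it (b).

Let $\phi_0$ be the repair of $\phi$ on $\mathbb B_{3\tau}$. Let $\phi_1$ be the repair of $u\mapsto\phi(\Pi_R(2\pi(u)))$ on $\{\chi>0\}$. By (11) and the claim, both repairs are possible with $h=\eta^2$ and $\zeta=O(\eta)$.

By (12), $\|u-\phi(a)\|=O(\eta)$ implies $\chi(u)=1$ and $\|\pi(u)-a\|=O(\eta)$. Under the hypothesis of (a), induction therefore gives $\chi(u_j)=1$ and
$$\pi(u_0)=b+O(\eta),\qquad\pi(u_j)=2\pi(u_{j-1})+O(\eta),$$
with constants independent of $j$. Hence $2^{-j}\pi(u_j)=b+O(\eta)$, which also shows that $\Pi_R$ is never active. Taking $j=T$ proves (a). ∎

*Proof of Lemma 5.3.* It suffices to bound the one-sided directional derivative $f'(x';v)$ at every $x'$ within $2\alpha_0$ of $x$.

If some register has $\|u\|>4B$, let $v$ move $x_u$ radially inward. The penalty in (6) then gives $f'(x';v)\le\Lambda_0-\frac32\Lambda_0$, and we are done. So assume that all contents have norm at most $4B$.

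**The direction.** Call a job *current* if $t$ is within $1/2$ of its rise. There is at most one current job. If there is one, every clock value $t'$ under consideration lies inside its window. Every other job has nonincreasing weight near $t$.

Let $\bar v$ advance the clock at unit speed. If the current job is a write $u\leftarrow q$, let $\bar v$ also move $x_u$ with velocity $B^{13}(q-u)$, evaluated at $x$.

The only leaf whose writes can have positive weight near $t$ is $k(x)$. Its transcript is honest, so by Lemma 4.2 all relevant queries have norm at most $B$. Thus $\|\bar v\|\le6B^{14}$. The motion does not increase the penalty, because it points inward wherever the penalty is active.

**Removing the noise.** Apply Lemma 4.2 at $x$. Outside a negligible event, the projections onto $\mathbb B_B$ are inactive. For each relevant write, both $\tilde q-q$ and $\tilde q'-q$ then have inner product $O(B/\sigma)$ with $u-q$. Conditioning on the first observation shows that their inner product with each other is also $O(B/\sigma)$. Therefore, at $x$,
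$$\widetilde D=D+O(B/\sigma),\qquad\langle2u-\tilde q-\tilde q',q-u\rangle=-2D+O(B/\sigma).$$
For a check, the noise $\langle\operatorname{dec}_k(o_k),\tilde z_k-z_k\rangle$ is Gaussian with variance at most $\sigma^2/r$. So $\widetilde D=D+O(1/\sigma)$ there as well.

All estimates are $B^{O(1)}$-Lipschitz, and the clipping of $\widetilde D$ is inactive near $x$. By (S2), moving $u$ affects only the current job. Hence
$$f'(x';\bar v)\le\sum_i\theta_is_ia_i'(t')D_i-2B^{13}a_*(t')D_*+B^{O(1)}(1/\sigma+\alpha_0).\tag{13}$$
Here the residuals are evaluated at $x$, and $a_i'$ is the right derivative. The starred term refers to the current write, and is absent if there is none. The exponent in the last term is absolute, so we can choose $p_0$ and $\alpha_0$ to make that term at most $B^{-11}$.

**The driving force.** Jobs other than the current one contribute nonpositive terms to (13). By (S3), one of them is a root check that fades at all $t'$ under consideration. Since $x$ is unsolved, (S1) shows that it contributes at most $-\vartheta_J\lambda/2\le-B^{-10}$. It remains to control the current job.

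**A current write.** Here $s_*a_*'\le2\sqrt{a_*}$ and $D_*\le25B^2$. Its total contribution is at most
$$(2\sqrt{a_*}-2B^{13}a_*)D_*\le13B^{-11}.$$

**A current check.** Let $k$ be its node, $h$ the height of $k$, and $D_k$ its residual. It contributes at most $2\vartheta_hD_k\le6B^{-8}$. All writes of $k$ and all checks of its children are fading. If one of these writes has residual above $\eta^2$, it contributes at most $-\lambda\eta^2\le-6B^{-8}$, which cancels the check. So assume that all of them have residual at most $\eta^2$. Then Lemma 5.2(a) applies to each load of $k$ in turn.

If $k$ is a leaf, all gates equal one and every $\|e_j\|$ is $O(\eta)$. By honesty (5), $\|Q(y)-z_k\|\le\tau^{4p}\eta$. The last load then gives $D_k\le\sqrt B\,\eta$.

If $k$ is internal, the vector $B^{-1/2}\sum_{k'}\chi(o_{k'})\operatorname{dec}_{k'}(o_{k'})$ lies in the unit ball of the coordinates below $k$. We have $\chi(o_k)=1$, and $\operatorname{dec}_k(o_k)$ is within $O(\eta)$ of that vector. Hence
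$$D_k\le\frac1B\sum_{k'}D_{k'}+O(\eta).$$
The checks of the children contribute at most $-\vartheta_{h-1}\lambda\sum_{k'}D_{k'}=-\frac{2\vartheta_h}B\sum_{k'}D_{k'}$. This cancels the contribution of the average.

In both cases the uncancelled contribution is at most $2\vartheta_0\sqrt B\,\eta=2B^{-21/2}$.

Altogether, (13) is at most $-B^{-10}+2B^{-21/2}+14B^{-11}\le-B^{-10}/2$. Taking $v=\bar v/\|\bar v\|$ proves (7). ∎

## 8 Discussion

In high dimension, the cost of privacy grows polynomially with the number of descent stages, even when only the final point is released. Unlimited computation, smoothness and the component-wise relaxation do not remove this cost.

The main remaining question is the exponent of $K$, which lies between $1/4$ and $1/2$. Our construction stops at $1/4$ because protecting a key requires noise $\sigma^2$, while decoding through that noise requires a dimension ratio of $\sigma^4$. We do not know whether this trade-off is inherent.

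Two further restrictions deserve attention. The gain over the convex bound saturates at $d^{1/8}$ once $K\ge\sqrt d$. Also, our records are exponentially long, so better rates may be possible for losses with short descriptions.

## References

[ABG+23] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML 2023.

[Bou86] J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. Israel J. Math., 1986.

[BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

[CMO23] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML 2023.

[CWZ23] T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.

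[DSSUV15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

[Gol77] A. Goldstein. Optimization of Lipschitz continuous functions. Math. Programming, 1977.

[HZ23] A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. COLT 2023.

[KLT25] G. Kornowski, D. Liu, K. Talwar. Improved sample complexity for private nonsmooth nonconvex optimization. ICML 2025. arXiv:2410.05880.

[Kor26] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

[LL86] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. Israel J. Math., 1986.

[LUW24] A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately: improved rates for differentially private non-convex optimization. ICML 2024.

[RR07] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS 2007.

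[SK66] J. Schalkwijk, T. Kailath. A coding scheme for additive noise channels with feedback, I. IEEE Trans. Inform. Theory, 1966.

[ZLJSJ20] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML 2020.

[ZTC24] Q. Zhang, H. Tran, A. Cutkosky. Private zeroth-order nonsmooth nonconvex optimization. ICLR 2024.
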